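# Near-Optimal Remote Estimation of Finite Markov Sources with an Energy Harvesting Sensor: A Quasi-Polynomial Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of an energy harvesting sensor and a remote estimator when the source is an arbitrary finite Markov chain. Let $S$ be the sum of the number of states, the battery capacity and the horizon. For the error-probability distortion and the distortions $|x-a|^k$, we give a randomized algorithm whose strategies obey the energy constraint on every sample path. Up to an inverse-polynomial additive error, it comes within a factor $1+\epsilon$ of the global optimum in time $S^{O_\epsilon(\log S)}$, and within a factor $\Lambda\in[2,S]$ in time $S^{O(\log S/\log\Lambda)}$.

Under the randomized Exponential Time Hypothesis, the last exponent is optimal up to a constant for every monotone, efficiently computable $\Lambda$ between $\log S$ and $S^{o(1)}$. This lower bound holds for $|x-a|^k$ with any rational $k>0$ and for Bernoulli harvesting at any rational rate below one, with the battery capacity part of the input. In particular, it rules out every constant factor in polynomial time. Polynomial time does suffice for the factor $1+\epsilon$, with the same additive error, if the sensor is given a reserve of an $\epsilon$ fraction of a high-probability bound on its energy supply, plus logarithmically many units.

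## I. Introduction

A sensor that runs on harvested energy can report only part of what it observes. Its designer must decide which observations deserve a packet, and what the receiver should estimate between packets. Each question is easy once the other has been answered. They are coupled because silence is itself a message, whose meaning depends on the sensor's rule and on a battery level that the receiver does not see.

Nayyar, Başar, Teneketzis and Veeravalli [1] posed this problem for a general finite Markov source. They reduced it to a dynamic program on beliefs in which every step minimizes over functions. They then found optimal strategies for random walks with symmetric unimodal steps, and for isotropic Gaussian sources. This leaves the general question unanswered: without symmetry, can one compute a design that is provably close to the global optimum?

We give three results. Their precise assumptions are in Section II and in the theorems.

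1. For every finite Markov source and every distortion in [1, Assumption A2], near-optimal strategies can be computed in quasi-polynomial time, up to a small additive error (Theorem 1).
2. A small energy reserve reduces this to polynomial time (Theorem 2).
3. Without the reserve, and for the distortions $|x-a|^k$, quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis (ETH). For approximation factors from logarithmic to subpolynomial, the exponents in the upper and lower bounds agree up to a constant (Theorem 3).

The third result is the main one. Together with the second, it identifies the exact energy constraint as the obstacle to efficient design.

Known structural solutions rely on symmetry of the source [1]–[5]. For general chains, Hajek, Mitzel and Yang [2] optimized the two strategies alternately in a related paging problem, and showed that individually optimal pairs need not be jointly optimal. The information in silence has since been studied for finite chains with priced transmissions [6] and through learned estimators [7]. We know of no earlier subexponential algorithm with a multiplicative guarantee for the general problem of [1], and no earlier inapproximability result for it. Classical hardness results for teams [8] allow general cost functions, whereas here the cost is a fixed distortion on a line.

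Several ideas are borrowed. Restarting the problem at each packet appears in [2]. Fitting a center to a few samples comes from clustering [9], and enumerating small samples underlies the quasi-polynomial algorithm of [10] for games. Cutting a hard instance into blocks to obtain quasi-polynomial lower bounds is familiar from [11]. Our lower bound adds a source in which the battery turns a tiny difference in packet rate into a large ratio of distortions.

### A. Notation

We write $X_{1:t}$ for $(X_1,\dots,X_t)$, and $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z\mathbf 1_{\mathcal A}]$. Logarithms are to base 2 unless written $\ln$. Constants may depend on the exponent of the distortion and, in Section V, on the harvesting rate.

### B. Organization

Section II states the problem, and Section III gives two lemmas. Section IV presents the algorithms and Section V the lower bound. Section VI treats special cases, and Section VII concludes. Quoted results and the longer proofs are in Appendices A–E.

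## II. Problem Formulation

### A. The System Model

We use the model of [1]. The source $X_1,\dots,X_T$ is a Markov chain on a set $\mathcal X$ of $n$ states. The harvests $N_t$ are i.i.d. non-negative integers, independent of the source. The initial energy $E_1\le B$ is given. At time $t$ the sensor chooses $U_t\in\{0,1\}$ with $U_t\le E_t$, and
$$E_{t+1}=\min\{E_t+N_t-U_t,\,B\}.$$
The estimator receives $Y_t=(X_t,E_t)$ if $U_t=1$, and $Y_t=\varnothing$ otherwise.

### B. Decision Strategies

The sensor chooses $U_t$, possibly at random, from $(X_{1:t},E_{1:t},Y_{1:t-1})$. The estimator chooses $\hat X_t\in\mathcal X$ as a function of $Y_{1:t}$.

### C. The Optimization Problem

**Problem 1.** Given $c\ge0$ and a distortion $\rho$, minimize
$$J=\mathbb E\sum_{t=1}^T\big[cU_t+\rho(X_t,\hat X_t)\big]$$
over all pairs of strategies.

Let $J^*$ be the minimum, $\bar\rho=\max\rho$, and $S=n+B+T$. We make no assumption on the transition matrix. The distortion is of one of two types.

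- **(D1)** $\rho(x,a)=\|\varphi(x)-\varphi(a)\|^2$ for some map $\varphi$ into a Euclidean space. Here we put $\theta=2$.
- **(D2)** $\mathcal X\subset\mathbb R$ and $\rho(x,a)=|x-a|^k$ with $k>2$. Here we put $\theta=k$.

Type (D1) includes $\mathbf 1_{\{x\ne a\}}$. By Fact 1 in Appendix A, it also includes $\|x-a\|^k$ for $0<k\le2$ in any dimension. The algorithms do not need to know $\varphi$.

Upper bounds on time count arithmetic operations, comparisons and random draws. For rational data all numbers have polynomial length, so the bounds also hold for bit operations, up to a factor polynomial in the input length.

**Discussion of the approach.** Between two packets, the estimator follows a deterministic path. Over a period in which the probability of continued silence falls by at most half, a few sample trajectories determine a nearly optimal path. Only $O(\log S)$ such periods matter, which gives the algorithm. For the lower bound, we hide one block of a graph coloring at each scale of this probability.

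## III. Preliminary Results

A *root* $r=(s,x,e)$ describes the system just after a packet: the time is $s$, the source is at $x$, and $e$ units of energy remain. There is also an initial root $r_0$ with $s=0$. A *cycle* runs from a root to the next packet, or to the end of the horizon.

Let $\mathbb P_r$ be the law of the *silent process*, the Markov chain $(X_t,E_t)_{t>s}$ obtained from $r$ when nothing is sent. A stopping time $\tau\in\{s+1,\dots,T+1\}$ of this process is *admissible* if $E_\tau\ge1$ whenever $\tau\le T$.

Let $\mathcal F\subseteq\mathcal X^T$ be a nonempty set of paths. A strategy pair *follows* $\mathcal F$ if the estimator selects some $a\in\mathcal F$ at each root, outputs $a_t$ during the ensuing silence, and outputs $X_t$ when a packet arrives. Define, backward in $s$,
$$V_{\mathcal F}(r)=\min_{a\in\mathcal F}\ \min_{\tau}\ \mathbb E_r\Big[\sum_{s<t<\tau}\rho(X_t,a_t)+\mathbf 1_{\{\tau\le T\}}\big(c+V_{\mathcal F}(\tau,X_\tau,E_\tau-1)\big)\Big],\tag{1}$$
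where $\tau$ is admissible.

**Lemma 1.** The least cost of a pair that follows $\mathcal F$ is $V_{\mathcal F}(r_0)$. A pair attaining it can be computed in time $|\mathcal F|S^{O(1)}$. Each minimizing $\tau$ can be taken to be the first entry time of $(t,X_t,E_t)$ into a set.

*Proof.* Take a pair that follows $\mathcal F$. Condition on the history up to a root and on the sensor's randomization. The path is then fixed, and the time of the next packet is an admissible stopping time. By backward induction, the remaining cost is at least $V_{\mathcal F}(r)$. Using the minimizers in (1) gives equality.

For fixed $a$, the inner minimum is a finite optimal stopping problem. Backward recursion solves it in polynomial time and yields a first entry time. There are at most $S^3$ roots. ∎

Write $V^*$ for $V_{\mathcal X^T}$. Outputting $X_t$ on receipt of a packet is optimal, so $J^*=V^*(r_0)$.

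The next lemma shows that a few samples determine a good estimate, whatever the distribution.

**Lemma 2.** There is a constant $\kappa\ge1$, depending only on $\theta$, with the following property. Let $X,X^1,\dots,X^\nu$ be i.i.d. in $\mathcal X$, and put $L(a)=\mathbb E\rho(X,a)$. If $\hat a$ minimizes $\sum_i\rho(X^i,a)$ over $\mathcal X$, then
$$\mathbb EL(\hat a)\le(1+\kappa\nu^{-1/\theta})\min_{a\in\mathcal X}L(a).$$

*Proof.* See Appendix B. ∎

## IV. Computing Near-Optimal Strategies

### A. Definitions

Fix a cutoff $\eta\in(0,1/2]$ and a target factor $\Lambda$. We use one of two parameter choices:

- **(a)** $\Lambda=1+\epsilon$ with $0<\epsilon\le1$, $\ \Gamma=2$, $\ M=\lceil2(4\kappa/\epsilon)^\theta\rceil$;
- **(b)** $\Lambda\ge1+4\kappa$, $\ \Gamma=(\Lambda-1)/(2\kappa)$, $\ M=1$.

In both cases
$$\kappa\lceil M/2\rceil^{-1/\theta}\le\frac{\Lambda-1}{2\Gamma}.\tag{2}$$
Put $d=\lceil\log(1/\eta)/\log\Gamma\rceil$ and $Q=\lceil10\Gamma\ln S\rceil$.

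**Definition 1.** The *library* contains, for every $(t,x,e)$, $MQ$ independent trajectories of the silent process started from $(X_t,E_t)=(x,e)$. A *particle* is a library trajectory together with an end time. It is *active* from its start time through its end time.

**Definition 2.** A list of particles defines a path $a$, in which $a_t$ minimizes the total distortion to the source positions of the particles active at time $t$. Ties are broken by a fixed order on $\mathcal X$. From now on, $\mathcal F$ is the set of paths defined by lists of at most $Md$ particles.

The algorithm draws the library and solves (1). Its running time is governed by
$$|\mathcal F|\le(1+S^4MQ)^{Md}.\tag{3}$$

### B. Analysis

For each root $r$, fix a path $a^{*r}$ and a first entry time $\tau_r$ that attain $V^*(r)$. Put $p^r_t=\mathbb P_r(\tau_r>t)$. For any path $a$, let
$$D_r(a)=\sum_{s<t\le T:\ p_t^r>\eta}\mathbb E_r[\rho(X_t,a_t);\tau_r>t].$$

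**Claim 1.** With probability at least $1-1/S$, every root $r$ has a path $a^r\in\mathcal F$ with $D_r(a^r)\le\Lambda D_r(a^{*r})$.

*Proof.* See Appendix C. ∎

The claim leaves the optimal transmission times unchanged. For this reason, the energy constraint is preserved and the factor $\Lambda$ does not compound across cycles.

**Theorem 1.** Assume (D1) or (D2), and let $0<\delta\le1$. There is a randomized algorithm that always returns a feasible pair for Problem 1 and its cost $J$. With probability at least $1-1/S$, it achieves either of the following, as requested.

1. For $0<\epsilon\le1$: $\ J\le(1+\epsilon)J^*+\delta\bar\rho$, in time $(S/\epsilon)^{O(\epsilon^{-\theta}\log(2T/\delta))}$.
2. For $2\le\Lambda\le S$: $\ J\le\Lambda J^*+\delta\bar\rho$, in time $S^{O(1+\log(T/\delta)/\log\Lambda)}$.

*Proof.* Take $\eta=\delta/(2T^2)$, and suppose that the event of Claim 1 holds. We show by backward induction that
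$$V_{\mathcal F}(r)\le\Lambda V^*(r)+\eta\bar\rho\,T(T-s).$$
Both sides vanish when $s=T$. For $s<T$, substitute $(a^r,\tau_r)$ in (1). The times with $p^r_t>\eta$ contribute at most $\Lambda D_r(a^{*r})$. The other times contribute at most $\eta\bar\rho T$. By induction, the last term contributes at most $\Lambda$ times its counterpart in $V^*(r)$, plus $\eta\bar\rho T(T-s-1)$. This completes the induction, and the cost bounds follow at $r=r_0$.

The running times follow from (3) and Lemma 1. For part 1, use choice (a). For part 2, use choice (b) if $\Lambda\ge1+4\kappa$, in which case $\log\Lambda=O(\log\Gamma)$. Otherwise use choice (a) with $\epsilon=1$. ∎

The term $\delta\bar\rho$ is the additive error over the entire horizon. For any inverse-polynomial $\delta$, the two running times are $S^{O_\epsilon(\log S)}$ and $S^{O(\log S/\log\Lambda)}$.

### C. A Small Energy Reserve

Suppose that the sensor also has a non-rechargeable reserve. Each packet draws one unit from the battery or from the reserve, costs $c$, and reports which was used. The benchmark $J^*$ remains the optimum without the reserve.

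**Theorem 2.** Assume (D1) or (D2), and let $0<\epsilon,\delta\le1$. Let $W$ be a non-negative integer such that
$$\mathbb P(E_1+N_1+\dots+N_{T-1}>W)\le\delta/T.$$
Let the reserve hold $B'=\lceil\epsilon W+2\log(T/\delta)\rceil$ units. Then a randomized algorithm returns a feasible pair in time $(S/\epsilon)^{O(\epsilon^{-\theta}\log(2/\epsilon))}$, and with probability at least $1-1/S$ its cost is at most $(1+\epsilon)J^*+2\delta\bar\rho$.

*Proof.* Use choice (a) with $\eta=\epsilon/4$. Add the reserve level, capped at $T$, to the root, and allow both kinds of packet in (1). Lemma 1 holds with the same proof. It therefore suffices to exhibit one good pair that follows $\mathcal F$, on the event of Claim 1.

First let the reserve be unlimited. The *deadline* $t_r$ is the first $t\in(s,T]$ with $p^r_t\le\eta$, if there is one. From root $r$, the estimator follows $a^r$. The sensor transmits from the battery at $\tau_r$, unless $\tau_r>t_r$. In that case it transmits from the reserve at $t_r$, and the next root is $(t_r,X_{t_r},E_{t_r})$. Let $r'$ denote the next root, and let $\tilde V$ be the cost of this pair.

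We show by backward induction that $\tilde V\le(1+\epsilon)V^*$. If $r$ has no deadline, the step follows directly from Claim 1. Suppose it has one. On $\{\tau_r>t_r\}$, the remainder of $(a^{*r},\tau_r)$ is an admissible choice at $r'$. Hence
$$V^*(r)\ge D_r(a^{*r})+(1-\eta)c+\mathbb E_rV^*(r').$$
On the other hand,
$$\tilde V(r)\le(1+\epsilon)D_r(a^{*r})+c+(1+\epsilon)\mathbb E_rV^*(r').$$
Since $(1+\epsilon)(1-\eta)\ge1$, the step follows.

Given the past, each cycle uses the reserve with probability at most $\eta$. Let $Z$ count such cycles among the first $W+B'+1$. Then
$$\mathbb P(Z\ge B'+1)\le2^{-(B'+1)}(1+\eta)^{W+B'+1}\le2^{(\epsilon W-B'-1)/2}\le\delta/T.$$
If the total supply is at most $W$ and $Z\le B'$, the actual reserve suffices. It therefore fails with probability at most $2\delta/T$. When it fails, let the sensor stay silent for good, at a further cost of at most $T\bar\rho$. ∎

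## V. The Lower Bound

The *randomized ETH* states that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{\epsilon_0m})$.

Fix rationals $k>0$ and $\alpha\in[0,1)$. In this section,
$$\mathcal X=\{0,\dots,n-1\},\qquad\rho(x,a)=|x-a|^k,\qquad c=0,\qquad N_t\sim\text{Bernoulli}(\alpha).\tag{4}$$

### A. The Construction

The source runs through independent rounds. In each round, one packet is needed to deliver a random tag. Occasionally the tag is redrawn, and a second packet is needed unless the first was postponed. Postponing is cheap only when the estimator's silent path agrees with a randomly chosen piece of a coloring. The energy supply is set so that the sensor needs all the savings that a proper coloring offers.

**Blocks.** Take a graph with $m$ vertices, and integers $2\le K\le m$ and $\beta\ge2^{k+2}$. After adding isolated vertices, split the vertices into $K$ blocks of size $\lceil m/K\rceil$. Number the assignments of three colors to a block by $1,\dots,q$, where $q=3^{\lceil m/K\rceil}$.

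Let $\Omega$ be the set of $\omega=(i,j,u,v)$ with $i<j$ such that $u$ on block $i$ and $v$ on block $j$ properly color the union of the two blocks. Put $w=|\Omega|$ and $K_2=\binom K2$. A list $(u_1,\dots,u_K)$ *matches* $\omega$ if $u_i=u$ and $u_j=v$.

If the graph is 3-colorable, some list matches $K_2$ elements of $\Omega$. Otherwise every list matches at most $K_2-1$. We may assume $w\ge K_2$, since the graph is plainly not 3-colorable otherwise.

**Rounds.** A round consists of $K$ *tests* of $q$ slots each, one *check* slot, and $\ell_1=\lceil\alpha(Kq+1)/(1-\alpha)\rceil$ *filler* slots. Its length is $\ell=Kq+1+\ell_1$, and $\ell_1\ge\alpha\ell$. Put
$$p=\beta^{-(K+1)},\qquad\Delta=\frac p{4w},\qquad Z=\frac{\ell+1}{\Delta}.$$

At the first slot of a round, the source draws $\omega=(i,j,u,v)$ uniformly from $\Omega$ and, independently, a *tag* $z$ uniformly from $\{1,\dots,Z\}$.

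The source also carries a *flag*, with value $\Theta_l\in\{0,1\}$ throughout test $l$ and value $\Theta_{K+1}$ from the check slot on. Let $\iota(l)$ be the least element of $\{i,j,K+1\}$ that is at least $l$. Put $\iota(0)=0$ and $\Theta_0=1$. If $\Theta_{l-1}=0$, then $\Theta_l=0$. If $\Theta_{l-1}=1$, then $\Theta_l=1$ with probability $\beta^{\iota(l-1)-\iota(l)}$, decided by a fresh coin when $\Theta_l$ takes effect. Thus
$$\mathbb P(\Theta_l=1\mid\omega)=\beta^{-\iota(l)}.$$

Let $F=\{\Theta_{K+1}=1\}$, so that $\mathbb P(F\mid\omega)=p$. The tag is redrawn uniformly at the check slot if $F$ occurs. It is also redrawn in every filler slot.

**Placing the states on the line.** The tuple (slot within the round, $\omega$, flag, tag) is a time-homogeneous Markov chain with $H=2\ell wZ$ states. Number these states $h=0,\dots,H-1$. Put
$$\gamma=H^{\lceil k\rceil}\ell w\beta,\qquad\lambda=\gamma\beta^{K+1}.$$
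For $l=1,\dots,K+1$, choose a multiple $A_l$ of $H$ with
$$2^k\gamma\beta^l\le A_l^k\le4^k\gamma\beta^l.\tag{5}$$
This is possible because $\gamma\ge H^k$.

Each state has a *display* $y(h)$:

- In slot $u$ of test $i$ it is $A_i$, and in slot $v$ of test $j$ it is $A_j$.
- In all other test slots it is $0$.
- In the check and filler slots it is $A_{K+1}$ times the current tag.

The source is $X_t=y(h_t)+h_t$, with $n=A_{K+1}Z+H$. It is Markov because $h_t=X_t\bmod H$. Unused integers are made absorbing and are never visited.

**Horizon and energy.** There are $R=4\ell^2n^{\lceil k\rceil}\Delta^{-2}$ rounds, so $T=R\ell$. Put
$$\bar u=\ell_1+1+p\Big(1-\frac{K_2}w\Big),\qquad E_1=\lfloor R(\bar u-\alpha\ell+\Delta)\rfloor,\qquad B=E_1+T.$$
The battery never overflows, so increasing $B$ does not change $J^*$.

All these quantities are bounded by a fixed polynomial in $q\beta^K$. The instance can be written down in time $S^{O(1)}$, and for some integer constant $C$,
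$$\log S\le C\,(m/K+K\log\beta).\tag{6}$$

### B. Analysis

Let $D=\sum_t|y(h_t)-\hat X_t|^k$ be the *display distortion*, and put $G=R\gamma/w$. Then $G/\beta=TH^{\lceil k\rceil}$, which is at least each of $TH^k$, $T$ and $\bar\rho$. Since $(a+b)^k\le2^k(a^k+b^k)$ for $a,b\ge0$, every strategy pair satisfies
$$2^{-k}\,\mathbb ED-G/\beta\ \le\ J\ \le\ 2^k(\mathbb ED+G/\beta).\tag{7}$$

**Claim 2.** If the graph is 3-colorable, some feasible pair has $\mathbb ED\le(3\cdot4^kK^2+1)G/\beta$.

*Proof.* See Appendix D. ∎

**Claim 3.** If the graph is not 3-colorable, every feasible pair has $\mathbb ED\ge G/2$.

*Proof.* See Appendix E. ∎

Combining the claims with (7), and enlarging $C$ if necessary, we obtain
$$J^*\le CK^2G/\beta\ \text{ if the graph is 3-colorable},\qquad J^*\ge G/C\ \text{ otherwise}.\tag{8}$$

**Theorem 3.** Assume the randomized ETH, and fix rationals $k>0$ and $\alpha\in[0,1)$. Let $\Lambda(S)$ be a non-decreasing integer function, computable in time $S^{O(1)}$, with $\log S\le\Lambda(S)\le S^{o(1)}$. Then no randomized algorithm with running time
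$$S^{o(\log S/\log\Lambda(S))}$$
returns, with probability at least $2/3$ on every instance of the form (4), a number $v$ with
$$J^*\le v\le\Lambda(S)\,(J^*+\bar\rho).$$

*Proof.* Suppose that such an algorithm exists. For integers $\sigma\ge2$, put
$$g(\sigma)=\log\Lambda(2^\sigma),\qquad K(\sigma)=\Big\lfloor\frac{\sigma}{8Cg(\sigma)}\Big\rfloor.$$
Since $g(\sigma)=o(\sigma)$, we have $K(\sigma)\to\infty$.

Given a graph with $m$ vertices, take the least $\sigma$ with $\sigma K(\sigma)\ge2Cm$. Then $\sigma\to\infty$ with $m$. By monotonicity of $g$ and minimality of $\sigma$,
$$\frac{\sigma^2}{g(\sigma)}\le\frac{\sigma^2}{g(\sigma-1)}=O\big((\sigma-1)K(\sigma-1)\big)=O(m).\tag{9}$$
In particular, $\sigma=o(m)$.

Write $\Lambda=\Lambda(2^\sigma)$, and apply the construction with $K=K(\sigma)$ and $\beta=\Lambda^4$. These values are allowed for large $m$. By (6), $\log S\le\sigma/2+\sigma/2$. Increase $B$ until $S=2^\sigma$, and run the algorithm.

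Suppose that it succeeds. If the graph is not 3-colorable, then $v\ge G/C$. If it is 3-colorable, then (8) and $K\le\sigma\le\Lambda$ give
$$v\le\Lambda(CK^2+1)G/\beta\le2CG/\Lambda,$$
which is less than $G/C$ for large $m$.

We have therefore decided 3-colorability with bounded error. By (9), the time used is $2^{O(\sigma)}+2^{o(\sigma^2/g(\sigma))}=2^{o(m)}$. This contradicts Fact 4. ∎

**Remark 1.** The theorem also applies to algorithms that return a pair of cost at most $\Lambda J^*+\bar\rho$, provided the pair can be executed within the same time bound. Indeed, $O(T^2)$ simulations estimate its cost to within $\bar\rho/2$ with any desired constant confidence. Adding $\bar\rho/2$ gives a valid $v$, and repetition restores the success probability.

**Remark 2.** Taking $\Lambda=\lceil\log S\rceil$ excludes every constant factor in time $S^{o(\log S/\log\log S)}$. For constant factors, the exponents in Theorems 1 and 3 thus differ by at most a factor of order $\log\log S$. Throughout the range of Theorem 3, they agree up to a constant.

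## VI. Special Cases

*1) A fixed number of transmissions.* With $\alpha=0$, Theorem 3 covers a sensor that may send at most $E_1$ packets. Theorem 2 applies with $W=E_1$. So polynomial time suffices if the budget is raised to $(1+\epsilon)E_1+O(\log(2T/\delta))$.

*2) Energy that depends on the source.* Section IV uses only that the silent process is Markov and that a root determines its law. Theorems 1 and 2 therefore remain valid when $N_t$ is drawn from a law that depends on $X_t$. Under (D1), a weather state can be included in $X_t$ and ignored by $\varphi$.

*3) Error probability.* Theorems 1 and 2 hold for $\rho(x,a)=\mathbf 1_{\{x\ne a\}}$. Theorem 3 does not cover this distortion, because its proof stores information in states that are distinct but close.

## VII. Conclusion

For the distortions considered in [1], the general finite-state problem can be solved to near-optimality in quasi-polynomial time. For $|x-a|^k$, the randomized ETH rules out even a constant factor in polynomial time, and it fixes the order of the exponent for factors from logarithmic to subpolynomial. A small energy reserve removes this barrier.

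The hard instances have large batteries, and their supply is finely matched to demand. It remains open whether a polynomial-time scheme without a reserve exists for a battery of fixed size, or for the error-probability distortion.

## Appendix A: Results from the Literature

**Fact 1** ([12]). For $0<k\le2$, every finite subset of $\mathbb R^d$ has a map $\varphi$ into a Euclidean space with $\|\varphi(x)-\varphi(a)\|^2=\|x-a\|^k$.

**Fact 2** ([13]). If $W_i$ are independent and centered, and $1\le r\le2$, then $\mathbb E|\sum_iW_i|^r\le2\sum_i\mathbb E|W_i|^r$.

**Fact 3** ([14]). For $k\ge2$ there is $c_k>0$ such that $|u+v|^k\ge|u|^k+k|u|^{k-2}uv+c_k|v|^k$ for all real $u,v$.

**Fact 4** ([15]). Under the randomized ETH, no bounded-error algorithm decides 3-colorability of $m$-vertex graphs in time $2^{o(m)}$.

## Appendix B: Proof of Lemma 2

Let $a^*$ minimize $L$ over $\mathcal X$.

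**Case (D1).** Let $\mu=\mathbb E\varphi(X)$ and $\sigma^2=\mathbb E\|\varphi(X)-\mu\|^2$. Write the sample mean of the $\varphi(X^i)$ as $\mu+\xi$, so that $\mathbb E\|\xi\|^2=\sigma^2/\nu$. We have $L(a)=\sigma^2+\|\varphi(a)-\mu\|^2$.

Put $b=\|\varphi(a^*)-\mu\|$. The point $\varphi(\hat a)$ is at least as close to $\mu+\xi$ as $\varphi(a^*)$ is. This gives both
$$L(\hat a)-L(a^*)\le2\langle\xi,\varphi(\hat a)-\varphi(a^*)\rangle\quad\text{and}\quad\|\varphi(\hat a)-\varphi(a^*)\|\le2(b+\|\xi\|).$$
Hence
$$\mathbb EL(\hat a)-L(a^*)\le\frac{4b\sigma}{\sqrt\nu}+\frac{4\sigma^2}{\nu}\le\frac{6}{\sqrt\nu}L(a^*).$$

**Case (D2).** Translate so that $a^*=0$, and write $L(0)=\sigma^k$. The case $\sigma=0$ is trivial. Below, $C$ and $C_1$ depend only on $k$, and $C$ may change from line to line.

Regard $L$ and $\hat L(b)=\nu^{-1}\sum_i|X^i-b|^k$ as functions on $\mathbb R$. Put $\xi=\hat L'-L'$ and $r=k/(k-1)$. Fact 2 gives
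$$\mathbb E|\xi(b)|^r\le C\nu^{-1/(k-1)}L(b).\tag{10}$$
By Fact 3,
$$0\ge\hat L(\hat a)-\hat L(0)\ge\hat a\hat L'(0)+c_k|\hat a|^k.$$
Since $|L'(0)|\le k\sigma^{k-1}$, it follows that $|\hat a|^{k-1}\le C(\sigma^{k-1}+|\xi(0)|)$.

If $|\xi(0)|>\sigma^{k-1}$, then $L(\hat a)\le C(\sigma^k+|\hat a|^k)\le C|\xi(0)|^r$. Otherwise $|\hat a|\le C_1\sigma$, and $\hat L(\hat a)\le\hat L(0)$ gives
$$L(\hat a)-L(0)\le\int_{-C_1\sigma}^{C_1\sigma}|\xi(b)|\,db.$$
On this interval, (10) gives $\mathbb E|\xi(b)|\le C\nu^{-1/k}\sigma^{k-1}$. Adding the two cases, we get $\mathbb EL(\hat a)-L(0)\le C\nu^{-1/k}\sigma^k$. ∎

## Appendix C: Proof of Claim 1

Fix a root and omit it from the notation. The times with $p_t>\eta$ split into the intervals
$$I_j=\{t\in(s,T]:\ \max(\eta,\Gamma^{-j})<p_t\le\Gamma^{1-j}\},\qquad j=1,\dots,d.$$
Fix a nonempty interval $I_j=[t_0,t_1]$. Put $o_t=\min_a\mathbb E[\rho(X_t,a);\tau>t]$ and $\Sigma=\sum_{t\in I_j}o_t$.

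**Step 1: One batch.** Using auxiliary randomness, draw $M$ independent states from the law of $(X_{t_0},E_{t_0})$ given $\tau>t_0$. Continue the $i$th state by the $i$th library trajectory that starts there at time $t_0$. End each particle just before it enters the stopping set of $\tau$, or at $t_1$ if that is earlier.

These particles are independent copies of the silent process conditioned on $\tau>t_0$. Given which of them are active at a time $t\in I_j$, their source positions are i.i.d. with the law of $X_t$ given $\tau>t$.

Let $\mathcal G$ be the event that at least $M/2$ particles are active at $t_1$. Each is active then with probability $p_{t_1}/p_{t_0}>1/\Gamma$. Hence $\mathbb P(\mathcal G)\ge1/\Gamma$. In choice (a) this follows by comparison with a symmetric binomial variable, and in choice (b) it holds because $M=1$.

Let $a$ be the path defined by these particles, and let
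$$\Xi=\sum_{t\in I_j}\Big(\sum_x\mathbb P(X_t=x,\tau>t)\,\rho(x,a_t)-o_t\Big).$$
Every term is non-negative. On $\mathcal G$, at least $\lceil M/2\rceil$ particles are active at every $t\in I_j$. In the $t$th term we may therefore replace $\mathcal G$ by the larger event that this holds at time $t$. Conditioning on the set active at $t$, and using Lemma 2 and (2), we get
$$\mathbb E[\Xi;\mathcal G]\le\frac{\Lambda-1}{2\Gamma}\Sigma.$$
By Markov's inequality, $\Xi\le(\Lambda-1)\Sigma$ with probability at least $1/(2\Gamma)$. This also holds when $\Sigma=0$, since then $\Xi=0$ almost surely on $\mathcal G$.

**Step 2: All intervals and roots.** Repeat Step 1 with $Q$ disjoint groups of library indices. The batches are independent, so all fail with probability at most $e^{-Q/(2\Gamma)}\le S^{-5}$. There are at most $S^4$ pairs of a root and a nonempty interval. With probability at least $1-1/S$, each pair has a successful batch.

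For each root, join one successful batch from each interval. The resulting list has at most $Md$ particles, each active only within its own interval. Its path $a^r$ satisfies
$$D_r(a^r)\le\Lambda\sum_{t:\,p_t>\eta}o_t\le\Lambda D_r(a^{*r}).$$
The existence of such paths depends on the library alone, so the auxiliary randomness is needed only in this proof. ∎

## Appendix D: Proof of Claim 2

Let $(u_1,\dots,u_K)$ match $K_2$ elements of $\Omega$. We first describe a plan that ignores the battery.

**Step 1: The plan.** Until the first packet of a round, the estimator outputs $A_l$ in slot $u_l$ of test $l$, and $0$ in the other slots. From that packet on, it outputs the display determined by the slot, by $\omega$, and by the last tag received.

The sensor sends the first packet of the round as follows.

- If $\omega$ is not matched, it transmits in the first slot.
- If $\omega$ is matched, it transmits at the start of the first test in which the flag is $0$. If there is no such test, it transmits in the check slot.

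If the sensor transmitted during the tests and $F$ occurs, it transmits again in the check slot. It also transmits in every filler slot.

Apart from the fillers, a matched round uses exactly one packet, and an unmatched round uses $1+\mathbf 1_F$. So the mean number of packets in a round is $\bar u$.

Display distortion arises only in matched rounds, in tests $l\notin\{i,j\}$ with $\Theta_l=1$. Such a test costs $A_l^k$. By (5), the mean display distortion of a matched round is at most
$$4^k\gamma\sum_{l\le K,\ l\ne i,j}\beta^{l-\iota(l)}\le\frac{3\cdot4^k\gamma}{\beta-1}\le\frac{6\cdot4^k\gamma}{\beta}.$$
A round is matched with probability $K_2/w\le K^2/(2w)$. Over $R$ rounds, the mean is at most $3\cdot4^kK^2G/\beta$.

**Step 2: The battery.** For each round, take the energy harvested minus the number of planned packets. These differences are i.i.d., are bounded by $\ell$ in absolute value, and have mean $\alpha\ell-\bar u<0$. By Kolmogorov's inequality, their centered partial sums all stay within $R\Delta/2$ of zero, except with probability at most
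$$\frac{4\ell^2}{R\Delta^2}\le n^{-k}.$$
Outside this exceptional event, every round starts with at least $R\Delta/2-1\ge\ell$ units, so the whole plan is affordable.

Let the sensor skip any packet that it cannot afford. The resulting pair is feasible. Since $D\le Tn^k$ always, the exceptional event adds at most $T\le G/\beta$ to $\mathbb ED$. ∎

## Appendix E: Proof of Claim 3

Fix a feasible pair and a round. Condition on the source before the round, on all harvests, and on the sensor's randomization. The source within the round is independent of these, and the sensor's decisions are causal functions of it.

Let $U$ be the number of packets in the round and $D'$ its display distortion. Let $D''$ be the part of $D'$ incurred during the tests. Let $\mathcal S$ be the event that nothing is sent during the tests. We bound $\mathbb E[D'+\lambda U]$ from below.

**Step 1: The check and filler slots.** In such a slot, consider the estimate that is used if the sensor is silent. At most one tag has its display at distance less than $A_{K+1}/2$ from it. Call this the guessed tag, choosing any tag if there is none. If the guess is wrong, then by (5) the slot adds at least $\lambda$ to $D'+\lambda U$, whether or not a packet is sent.

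A freshly drawn tag is guessed with probability $1/Z$. This covers the filler slots, and the check slot on $F$. On $\mathcal S\cap F^c$, the guess in the check slot is a constant, and the original tag equals that constant with probability $1/Z$. Finally, on $\mathcal S^c$ at least one packet is sent during the tests. Therefore
$$\begin{aligned}\mathbb E[D'+\lambda U]&\ge\mathbb ED''+\lambda\Big(\mathbb P(\mathcal S^c)+\mathbb P(F)+\mathbb P(\mathcal S\cap F^c)+\ell_1-\frac{\ell_1+2}Z\Big)\\&\ge\lambda(\ell_1+1+p-\Delta)-\big(\lambda\mathbb P(\mathcal S\cap F)-\mathbb ED''\big).\end{aligned}\tag{11}$$
The last bracket is the net gain from postponing the first packet.

**Step 2: Reading a list from the estimator.** Before the first packet of the round, the estimates in test $l$ follow a fixed vector in $\mathbb R^q$. Say that $u$ *fits* test $l$ if this vector is at sup-distance less than $A_l/2$ from the vector with $A_l$ in position $u$ and zeros elsewhere. At most one $u$ fits. Call it $u_l$, choosing $u_l$ arbitrarily if none fits.

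Since the graph is not 3-colorable, $(u_1,\dots,u_K)$ matches at most $K_2-1$ elements of $\Omega$.

**Step 3: Only matched rounds gain.** For every $\omega$,
$$\lambda\mathbb P(\mathcal S\cap F\mid\omega)\le\lambda p.$$
Now let $\omega=(i,j,u,v)$ be unmatched. For some $l\in\{i,j\}$, the assignment that $\omega$ gives to block $l$ does not fit test $l$. Let $\mathcal A$ be the event that $\Theta_l=1$ and nothing is sent through the end of test $l$. On $\mathcal A$, that test costs at least $(A_l/2)^k\ge\gamma\beta^l$.

We have $\mathcal S\cap F\subseteq\mathcal A\cap F$ and $\iota(l)=l$. Given $\omega$, the later coins of the flag are independent of $\mathcal A$. Hence
$$\lambda\mathbb P(\mathcal S\cap F\mid\omega)\le\lambda\beta^{l-K-1}\mathbb P(\mathcal A\mid\omega)=\gamma\beta^l\,\mathbb P(\mathcal A\mid\omega)\le\mathbb E[D''\mid\omega].$$
Averaging over $\omega$, the last bracket in (11) is at most $\lambda p(K_2-1)/w$. Since $p/w=4\Delta$,
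$$\mathbb E[D'+\lambda U]\ge\lambda(\bar u+3\Delta).\tag{12}$$

**Step 4: The energy constraint.** Remove the conditioning and sum (12) over the rounds. The expected total number of packets is at most $E_1+\alpha T\le R(\bar u+\Delta)$. Therefore
$$\mathbb ED\ge2R\lambda\Delta=\frac{R\gamma}{2w}=\frac G2.\qquad∎$$
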